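# Semidefinite representability of kernel-based neighbourhoods of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel function $\psi(t)=(m+1)t^2-(m+2)t+t^{-m}$ defines a proximity function $\Psi$ for semidefinite optimization with matrices of order $n$. We ask whether the neighbourhood $\Psi\le\tau$ of the central path can itself be described by a linear matrix inequality in $X$, $S$, the duality gap and auxiliary variables, independently of the problem data. For integers $m\ge5$, we give such a description of order $2n(m+3)+1$ when $\tau\le m$. We prove that none exists, of any order, when $\tau\ge70m$ and $n\ge5$. We also show that, for $n\ge5$ and $f$ convex and nonincreasing on $(0,\infty)$, the convex function $\mathrm{Tr}\,f\big((X^{1/2}SX^{1/2})^{1/2}\big)$ is semidefinite representable only if $f$ is affine. The function $\mathrm{Tr}(X^{-1}S^{-1})$ is not semidefinite representable for any $n\ge4$.

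*Keywords:* semidefinite optimization, kernel function, central path, spectrahedral shadow, partial fidelity.

*AMS Subject Classification:* 90C22, 90C51, 14P10.

## 1 Introduction

Primal-dual interior-point methods for semidefinite optimization (SDO) control the distance to the central path through a proximity function $\Psi$. Peng, Roos and Terlaky [16] and Bai, El Ghami and Roos [2] built such functions from univariate kernels. Djeffal and Djeffal [6] proposed the kernel
$$\psi(t)=(m+1)t^2-(m+2)t+t^{-m},\qquad m>4. \tag{1}$$
For integer $m$ this is a rational function, so the neighbourhoods $\Psi\le\tau$ are semialgebraic. On the primal-dual feasible set they are also convex, by a theorem of Uhlmann [19]. It is therefore natural to ask whether they are semidefinite representable (SDR), that is, projections of feasible sets of SDO problems. If so, optimizing a linear function over a neighbourhood is again an SDO problem.

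Ben-Tal and Nemirovski [3] showed that symmetric SDR functions of the eigenvalues of one symmetric matrix are SDR. Their result does not cover $\Psi$, which depends on the eigenvalues of the product $XS$. Watrous [20] gave a representation of the fidelity $\mathrm{Tr}(X^{1/2}SX^{1/2})^{1/2}$. Fawzi and Saunderson [8] represented $\mathrm{Tr}(X^{1-t}S^t)$ for rational $t\in[-1,2]$. In the other direction, Scheiderer [18] disproved the conjecture of Helton and Nie [10] that every convex semialgebraic set is SDR. Later counterexamples include separable states [7], copositive cones [5, 13] and some hyperbolicity cones [14]. To our knowledge, representability has not been decided for $\Psi$, or even for $\mathrm{Tr}(X^{-1}S^{-1})$, whose convexity goes back to Lieb [12] and Ando [1].

In this paper we consider descriptions that do not depend on the problem data, and we show that the answer depends on the threshold $\tau$. Let $m\ge5$ be an integer. For $\tau\le m$ there is an explicit description of order $2n(m+3)+1$. For $\tau\ge70m$ and $n\ge5$ there is none. Thus the small-update choice $\tau=1$ always gives a representable neighbourhood, while the large-update choice $\tau=n$ does not once $n\ge70m$.

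The obstruction is not special to (1). For $n\ge5$, among the trace functions of $(X^{1/2}SX^{1/2})^{1/2}$ generated by convex nonincreasing functions on $(0,\infty)$, only affine functions of the fidelity are SDR. For $n\ge4$, we rule out $\mathrm{Tr}(X^{1/2}SX^{1/2})^{p/2}$ for all $p<1$, $p\ne0$, and we determine which of Uhlmann's partial fidelities are SDR.

The positive result uses a moment relaxation in the spirit of Lasserre [11]. The negative results use Scheiderer's idea of magnifying a representation at a generic point [18], in the elementary form given by Fawzi [7]. We carry it out along orbits of the scaling group of SDO and extract inequalities between four eigenvalues.

Section 2 collects the preliminaries. Section 3 constructs the description for small thresholds. Section 4 proves the negative results, and Section 5 lists the remaining cases.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $E$ for the identity and $e_i$ for the unit vectors. Further, $A\bullet B=\mathrm{Tr}(A^TB)$, $\|\cdot\|_F$ is the Frobenius norm, and $|x|_A^2=x^TAx$. Diagonal matrices $V$ and $W$ have entries $v_i$ and $w_i$, in no particular order. Throughout, $m\ge5$ is an integer.

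## 2 Preliminaries

### 2.1 The central path and its neighbourhoods

Consider the strictly feasible pair of problems
$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.$$
The central path consists of the feasible points with $XS=\mu E$, $\mu>0$.

For $X,S\succ0$, let $\lambda_1\le\dots\le\lambda_n$ be the square roots of the eigenvalues of $XS$. Put
$$\Phi_f(X,S)=\sum_{i=1}^n f(\lambda_i),\qquad F_k(X,S)=\lambda_1+\dots+\lambda_k .$$
The $F_k$ are the partial fidelities, and $F_n$ is the fidelity. The proximity function of [6] for $\mu=1$ is
$$\Psi(X,S)=\Phi_\psi(X,S)=(m+1)\,X\bullet S+\Phi_{f_m}(X,S),\qquad f_m(t)=t^{-m}-(m+2)t. \tag{2}$$
The $\tau$-neighbourhood of the $\mu$-center is the set of strictly feasible points with $\Psi(X/\sqrt\mu,S/\sqrt\mu)\le\tau$. On the feasible set, $X\bullet S$ equals the duality gap $C\bullet X-b^Ty$, which is linear.

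### 2.2 Scaling and convexity

An invertible matrix $G$ acts on pairs by
$$G\cdot(X,S)=(GXG^T,\ G^{-T}SG^{-1}),$$
and on triples $(X,S,r)$ by leaving $r$ fixed. This action preserves $X\bullet S$ and the $\lambda_i$. By the Nesterov–Todd scaling, the orbit of each positive definite pair contains a pair $(V,V)$ with $V\succ0$ diagonal.

The following is a special case of [19, Theorem 2].

**Lemma 1.** [19] *If $X,S\succ0$ and $\Pi$ is an orthogonal projection of rank $k$, then $\Pi\bullet(X+S)\ge2F_k(X,S)$.*

**Lemma 2.** *Let $f$ be convex and nonincreasing on $(a,\infty)$, where $a\ge0$, and let $w$ be minus its right derivative. Let $V\succ aE$ be diagonal and $W=w(V)$. Then, for all $X,S\succ0$ with $\lambda_1>a$,*
$$2\Phi_f(X,S)-2\Phi_f(V,V)+W\bullet(X+S-2V)\ge0. \tag{3}$$

*Proof.* Order the $v_i$ increasingly, so that $w_1\ge\dots\ge w_n\ge w_{n+1}:=0$. Then $W=\sum_k(w_k-w_{k+1})\Pi_k$, where $\Pi_k$ projects onto the first $k$ coordinates. Lemma 1 gives $W\bullet(X+S)\ge2\sum_i w_i\lambda_i$. Now sum the inequalities $f(\lambda_i)\ge f(v_i)-w_i(\lambda_i-v_i)$. □

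For $a=0$, inequality (3) and its images under the action give an affine minorant touching $\Phi_f$ at every point. Hence $\Phi_f$ is convex. By (2), so is $\Psi$ on the feasible set.

### 2.3 Semidefinite representations

A set is SDR if it is an affine image of a set $\{u:A(u)\succeq0\}$, where $A$ is an affine map into symmetric matrices. The order of these matrices is the order of the description. A convex function is SDR if its epigraph is, and a concave function is SDR if its hypograph is.

The cone $X\succ0$ is SDR. So are $F_1$ and $F_n$, because
$$F_1=\max\Big\{r:\begin{pmatrix}X&rE\\ rE&S\end{pmatrix}\succeq0\Big\},\qquad F_n=\max\Big\{\mathrm{Tr}\,Z:\begin{pmatrix}X&Z\\ Z^T&S\end{pmatrix}\succeq0\Big\}. \tag{4}$$
The first formula follows from a Schur complement, and the second is in [20].

**Definition 1.** The $\tau$-neighbourhood is *uniformly SDR* in order $n$ if there is an SDR set $K\subset\mathbb S^n\times\mathbb S^n\times\mathbb R$ such that, for all $X,S\succ0$,
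$$(X,S,X\bullet S)\in K\iff\Psi(X,S)\le\tau. \tag{5}$$

Substituting $\big(X/\sqrt\mu,\ S/\sqrt\mu,\ (C\bullet X-b^Ty)/\mu\big)$ into such a set $K$ describes the $\tau$-neighbourhood for every problem and every $\mu$.

## 3 The description of small neighbourhoods

In this section $f=f_m$ and $w(t)=-f'(t)=m+2+mt^{-m-1}$. Put
$$a_m=(2m+4)^{-1/(m+1)}.$$

**Lemma 3.** *For all $t>0$ and $s\ge a_m$, both of the following are nonnegative:*
$$p_\pm(s)=w(t)s\pm\big(f(s)-f(t)-tw(t)\big).$$

*Proof.* The inequality $p_+\ge0$ expresses the convexity of $f$. Moreover,
$$p_-(s)=\big(2(m+2)s-s^{-m}\big)+(m+1)t^{-m}+mst^{-m-1},$$
and the first bracket is nonnegative for $s\ge a_m$. □

Introduce the variables
$$M_k=\begin{pmatrix}P_k&Z_k\\ Z_k^T&Q_k\end{pmatrix}\in\mathbb S^{2n},\qquad k=-m,\dots,0,1,$$
and consider the system
$$
\begin{cases}
\big[M_{i+j-m}\big]_{i,j=0}^{\lfloor (m+1)/2\rfloor}\succeq0,\qquad \big[M_{i+j+1-m}-a_mM_{i+j-m}\big]_{i,j=0}^{\lfloor m/2\rfloor}\succeq0,\\[2mm]
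P_1=X,\quad Q_1=S,\quad Z_0=E,\qquad \begin{pmatrix}X&a_mE\\ a_mE&S\end{pmatrix}\succeq0 .
\end{cases} \tag{6}
$$
The three matrix inequalities have total order $2n(m+3)$.

**Lemma 4.** *System (6) is solvable if and only if $X,S\succ0$ and $\lambda_1\ge a_m$. In that case the minimum of $\mathrm{Tr}\big(Z_{-m}-(m+2)Z_1\big)$ over its solutions is $\Phi_f(X,S)$.*

*Proof.* The last inequality in (6) is equivalent to $X,S\succ0$ and $\lambda_1\ge a_m$. Assume that it holds. Congruence of all $M_k$ by $\mathrm{diag}(G,G^{-T})$ maps solutions for $(X,S)$ to solutions for $G\cdot(X,S)$ and preserves every $\mathrm{Tr}\,Z_k$. So we may assume $X=S=V$ with $V\succeq a_mE$ diagonal. Then $P_k=Q_k=Z_k=V^k$ is a solution with value $\mathrm{Tr}\,f(V)$.

Now take any solution. For $p(s)=\sum_{k=-m}^1c_ks^k$, put $M(p)=\sum_k c_kM_k$. Suppose that $p\ge0$ on $[a_m,\infty)$. By the classical description of polynomials nonnegative on a half-line [17],
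$$s^mp(s)=\sigma_0(s)+(s-a_m)\sigma_1(s),$$
where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $m+1$ and $m$. The first line of (6) therefore gives $M(p)\succeq0$.

Apply this to $p_\pm$ with $t=v_i$, and put $\xi_\pm=(e_i,\pm e_i)$ and $Z=Z_{-m}-(m+2)Z_1$. We obtain
$$
\begin{aligned}
0&\le\xi_+^TM(p_+)\xi_++\xi_-^TM(p_-)\xi_-\\
&=2w(t)(P_1+Q_1)_{ii}+4\big(Z_{ii}-f(t)-tw(t)\big)=4\big(Z_{ii}-f(v_i)\big).
\end{aligned}
$$
Summation over $i$ gives $\mathrm{Tr}\,Z\ge\mathrm{Tr}\,f(V)$. □

**Theorem 1.** *If $0<\tau\le m$, then the $\tau$-neighbourhood is uniformly SDR in every order $n$. A description of order $2n(m+3)+1$ consists of (6) and*
$$(m+1)r+\mathrm{Tr}\big(Z_{-m}-(m+2)Z_1\big)\le\tau. \tag{7}$$

*Proof.* Since $(8/5)^{m+1}\ge2m+4$ for $m\ge5$, we have $5/8\le a_m<1$. Hence
$$\psi(a_m)=(m+1)a_m^2+(m+2)a_m>m+1.$$
The function $\psi$ is nonnegative and decreases on $(0,1]$. So $\Psi(X,S)\le\tau$ implies $\lambda_1\ge a_m$. By Lemma 4 and (2), the system (6), (7) with $r=X\bullet S$ is thus solvable exactly when $\Psi(X,S)\le\tau$. □

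## 4 Analysis of the obstruction

### 4.1 From representations to sums of squares

We use the Tarski–Seidenberg theorem and the existence of semialgebraic selections [4]. The first two lemmas are known. For Lemma 5 see [9], [18, Section 3] and [7, Theorem 7]. Lemma 6 is a form of the Puiseux theorem with parameters [15].

**Lemma 5.** *Let $K$ be a nonempty SDR set. There is a semialgebraic matrix-valued map $\Gamma$ on $K$ such that every affine function $\ell\ge0$ on $K$ satisfies $\ell(z)=\|R\,\Gamma(z)\|_F^2$ on $K$, for some constant matrix $R$.*

*Proof.* Write $K=\pi(\{u:A(u)\succeq0\})$. After restricting to the affine hull of the feasible set and removing the common kernel, we may assume that $A$ is positive definite at some point. Duality gives $\ell\circ\pi=Y\bullet A+c$ with $Y\succeq0$ and $c\ge0$. Choose a semialgebraic map $u(z)$ with $\pi(u(z))=z$ and $A(u(z))\succeq0$. Take $\Gamma(z)=\mathrm{diag}(A(u(z))^{1/2},1)$ and $R=\mathrm{diag}(Y^{1/2},\sqrt c)$. □

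**Lemma 6.** *Let $g:\mathbb R^d\times(0,1)\to\mathbb R$ be semialgebraic, with $d\ge0$. For every $u_0$ outside a proper algebraic subset of $\mathbb R^d$, there are integers $q\ge1$ and $k\ge0$ such that $\eta^kg(u,\eta^q)$ agrees, for $\eta>0$, with a real analytic function near $(u_0,0)$.*

*Proof.* The function $g$ is a root of a nonzero squarefree polynomial with coefficients in $\mathbb R[u,\epsilon]$. It is continuous off the zero set of a nonzero polynomial in $(u,\epsilon)$. Multiply the latter by the leading coefficient and the discriminant of the former. Write the product as $\epsilon^jh(u,\epsilon)$ with $h(\cdot,0)\not\equiv0$, and let $h(u_0,0)\ne0$.

Take a small complex polydisc about $(u_0,0)$ and remove the hyperplane $\epsilon=0$. The roots form a finite unramified covering of this set, whose fundamental group is $\mathbb Z$. So they become single-valued after a substitution $\epsilon=\eta^q$. They are $O(|\eta|^{-k})$ for some $k$, and hence extend holomorphically after multiplication by $\eta^k$. By continuity, $g$ coincides with one root on the real points with $\eta>0$. □

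For diagonal $V,W$ and invertible $H$, define
$$
\begin{aligned}
\phi_W(H)&=W\bullet\big(HVH^T+H^{-T}VH^{-1}-2V\big)\\
&=\sum_{i,j}w_iv_j\big(H_{ij}^2+(H^{-1})_{ji}^2\big)-2\sum_iw_iv_i .
\end{aligned} \tag{8}
$$

**Definition 2.** Let $K\subset\mathbb S^n\times\mathbb S^n\times\mathbb R$, let $z_0=(V,V,r_0)$ with $V\succ0$ diagonal, and let $\mathcal W$ be a compact semialgebraic set of nonnegative diagonal matrices. We say that $\mathcal W$ *supports $K$ along the orbit of $z_0$* if the following holds for every invertible $G$. The point $G\cdot z_0$ lies in $K$, and there are $W\in\mathcal W$ and an affine function $\ell\ge0$ on $K$ with
$$\ell\big(G\cdot(X,S,r_0)\big)=W\bullet(X+S-2V)\qquad\text{for all }X,S\in\mathbb S^n .$$

By a *triangular group* we mean the group $\mathcal U$ of all matrices that are upper triangular with unit diagonal in some fixed basis of $\mathbb R^n$. The entries above the diagonal identify $\mathcal U$ with $\mathbb R^{n(n-1)/2}$, and $\phi_W$ is a polynomial on $\mathcal U$.

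**Lemma 7.** *Let $K$ be SDR and let $\mathcal W$ support $K$ along the orbit of $z_0$. Then, for every triangular group $\mathcal U$, there is $W\in\mathcal W$ such that $\phi_W$ is a sum of squares of polynomials on $\mathcal U$.*

*Proof.* In the basis defining $\mathcal U$, let $D_\epsilon=\mathrm{diag}(\epsilon^{-1},\dots,\epsilon^{-n})$. For $H\in\mathcal U$, the matrix $H_\epsilon=D_\epsilon HD_\epsilon^{-1}$ has entries $\epsilon^{j-i}H_{ij}$ in that basis. With $\Gamma$ from Lemma 5, put
$$g(U,\epsilon)=\Gamma(UD_\epsilon\cdot z_0),\qquad U\in\mathcal U,\quad 0<\epsilon<1 .$$
Choose $U_0\in\mathcal U$ at which Lemma 6 applies to every entry of $g$.

Apply Definition 2 with $G=U_0D_\epsilon$. The resulting function $\ell$ satisfies $\ell(GH\cdot z_0)=\phi_W(H)$. Since $GH=U_0H_\epsilon D_\epsilon$, Lemma 5 gives $W(\epsilon)\in\mathcal W$ and $R(\epsilon)$ with
$$\phi_{W(\epsilon)}(H)=\big\|R(\epsilon)\,g(U_0H_\epsilon,\epsilon)\big\|_F^2\qquad\text{for all }H\in\mathcal U. \tag{9}$$
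This is a semialgebraic condition on $(\epsilon,W,R)$, so we may choose $W(\epsilon)$ and $R(\epsilon)$ semialgebraic. Then $W(\epsilon)$ tends to some $W_0\in\mathcal W$ as $\epsilon\to0$.

Apply Lemma 6 also to the entries of $R$, and substitute $\epsilon=\eta^q$ with a common $q$. The entries of $U_0H_\epsilon-U_0$ are polynomials in $(H,\epsilon)$ divisible by $\epsilon$. Therefore
$$R(\epsilon)\,g(U_0H_\epsilon,\epsilon)=\sum_{k\ge k_0}\eta^kN_k(H),$$
where $k_0\le0$ is an integer and each $N_k$ is a matrix of polynomials in $H$. For each fixed $H$, the series converges for small $\eta>0$.

The left side of (9) tends to $\phi_{W_0}(H)$, which is finite. Hence $N_k(H)=0$ for $k<0$, and $\phi_{W_0}(H)=\|N_0(H)\|_F^2$. □

### 4.2 Inequalities between four eigenvalues

Given $V$ and $W$, put
$$\sigma=v_1+v_2,\qquad \omega=w_1+w_2,\qquad \Delta=v_1w_1-v_2w_2,\qquad T=\sigma w_4+\omega v_3 .$$

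**Lemma 8.** *Let $K$ be SDR and let $\mathcal W$ support $K$ along the orbit of $(V,V,r_0)$.*

*(i) If $n\ge5$, then some $W\in\mathcal W$ satisfies $|\Delta|\le T$. In particular,*
$$(v_1-v_3)(w_1-w_4)\le(v_2+v_3)(w_2+w_4). \tag{10}$$

*(ii) If $n\ge4$, then some $W\in\mathcal W$ satisfies $\Delta^2\le T(T+4\omega v_4)$.*

*(iii) If $n\ge4$, then some $W\in\mathcal W$ satisfies $\Delta^2\le T'(T'+4\sigma w_4)$, where $T'=\omega v_4+\sigma w_3$.*

*Proof.* Let $L=\mathrm{span}(e_3,e_4,e_5)$ in case (i), and $L=\mathrm{span}(e_3,e_4)$ in case (ii). Let $\nu$ be a nilpotent map of $L$, specified below and extended by zero. Put $B=e^{\theta\nu}$, $\gamma=e_1-e_2$ and $\alpha=e_1+e_2$. For $\theta\in\mathbb R$ and $x,y\in L$, consider
$$H=(E+\gamma y^T)(E+x\alpha^T)B .$$
These matrices depend polynomially on $(\theta,x,y)$ and lie in one triangular group. Its basis consists of $\gamma$, a Jordan basis of $\nu$ in $L$, $\alpha$, and the remaining unit vectors, in this order.

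Since $\alpha^T\gamma=0$, we have
$$H=B+\gamma(B^Ty)^T+x\alpha^T+(x^Ty)\gamma\alpha^T,\qquad H^{-1}=B^{-1}-B^{-1}x\alpha^T-\gamma y^T .$$
The terms involving $x$ or $y$ occupy different blocks in each formula. Substitution in (8) gives
$$\phi_W(H)=\phi_W(B)+c_\theta(x,y)+2\Delta\,x^Ty+\sigma\omega\,(x^Ty)^2, \tag{11}$$
where
$$c_\theta(x,y)=\sigma\big(|x|_W^2+|y|_W^2\big)+\omega\big(|B^{-1}x|_V^2+|B^Ty|_V^2\big).$$

By Lemma 7, for some $W\in\mathcal W$ the polynomial (11) equals $\sum_js_j^2$ with polynomials $s_j(\theta,x,y)$. Each $s_j$ has degree at most two in $(x,y)$. Write $s_j=s_{j0}+s_{j1}+s_{j2}$ for its homogeneous parts in $(x,y)$.

In degree four we get $\sum_js_{j2}^2=\sigma\omega(x^Ty)^2$. So each $s_{j2}$ vanishes on the real cone $x^Ty=0$. As $x^Ty$ is a nondegenerate indefinite quadratic form, $s_{j2}=h_j(\theta)\,x^Ty$ with polynomials $h_j$. These satisfy $\sum_jh_j^2=\sigma\omega$, so they are constants.

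In degree zero we get $\sum_js_{j0}^2=\phi_W(B)$, which vanishes at $\theta=0$. Thus the polynomial $\Lambda(\theta)=\sum_jh_js_{j0}(\theta)$ satisfies $\Lambda(0)=0$.

In degree two we get
$$c_\theta(x,y)+2\big(\Delta-\Lambda(\theta)\big)x^Ty=\sum_js_{j1}^2\ge0 .$$
Since $c_\theta(x,-y)=c_\theta(x,y)$, it follows that
$$2\,|\Delta-\Lambda(\theta)|\,|x^Ty|\le c_\theta(x,y)\qquad\text{for all }\theta,x,y. \tag{12}$$

For (i), define $\nu$ in the basis $e_3,e_4,e_5$ by
$$e^{\nu}=\begin{pmatrix}0&-3&-8\\ 1&0&0\\ 0&1&3\end{pmatrix}.$$
This matrix has characteristic polynomial $(t-1)^3$ and the cyclic vector $e_3$. So it has a nilpotent logarithm $\nu$ with a single Jordan block. Take a basis $u_1,u_2,u_3$ of $L$ with $\nu u_1=0$, $\nu u_2=u_1$ and $\nu u_3=u_2$, and let $u_i^*$ be the dual basis. For
$$x=u_2+\tfrac2\theta u_3,\qquad y=u_2^*-\tfrac2\theta u_1^*,$$
we have
$$x^Ty=1,\qquad B^{-1}x=-u_2+\tfrac2\theta u_3,\qquad B^Ty=-u_2^*-\tfrac2\theta u_1^* .$$
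Hence $c_\theta(x,y)$ stays bounded as $\theta\to\infty$. By (12), the polynomial $\Lambda$ stays bounded too, and so $\Lambda\equiv0$.

Now take $\theta=1$ and $x=y=e_4$. Then $B^{-1}x=B^Ty=e_3$, and (12) reads $2|\Delta|\le2T$. Inequality (10) is a rearrangement of $\Delta\le T$.

For (ii), take $\nu=(e_3-e_4)(e_3+e_4)^T$, so that $\nu^2=0$. Then $\phi_W(B)$ has degree at most two in $\theta$. Hence $\Lambda$ is linear and $\Lambda(-1)=-\Lambda(1)$. We have
$$B^{-1}e_4=-\theta e_3+(1+\theta)e_4,\qquad B^Te_4=-\theta e_3+(1-\theta)e_4 .$$
Put $x=se_4$, $y=e_4/s$ and $\theta=\pm1$ in (12), and take the infimum over $s>0$. This gives
$$|\Delta\mp\Lambda(1)|\le\sqrt{T(T+4\omega v_4)} .$$
Averaging over the two signs proves (ii).

For (iii), observe that (8) is unchanged when $V$ and $W$ are interchanged and $H$ is replaced by $H^T$. The transpose of a triangular group is a triangular group, and the computation above used only $v_i,w_i\ge0$. So the proof of (ii) applies with $v$ and $w$ interchanged. □

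### 4.3 Barrier terms and partial fidelities

**Theorem 2.** *Let $n\ge5$, and let $f$ be convex and nonincreasing on $(a,\infty)$, where $a\ge0$. Let $w$ be minus its right derivative and $\beta=\inf w$.*

*(i) If the restriction of $\Phi_f$ to the region $\lambda_1>a$ is SDR, then*
$$(s-a)\big(w(s)-\beta\big)\le(t+a)\big(w(t)+\beta\big)\qquad\text{for all }s,t>a. \tag{13}$$

*(ii) If $a=0$, then $\Phi_f$ is SDR if and only if $f$ is affine.*

*Proof.* For (i), let $K$ be the epigraph, which is invariant under the action. Let $V\succ aE$ be diagonal. By Lemma 2, the singleton $\{w(V)\}$ supports $K$ along the orbit of $(V,V,\Phi_f(V,V))$. In (10), take $v_1=s$ and $v_2=t$, and let $v_3\downarrow a$ and $v_4\to\infty$. This gives (13).

For (ii), if $f$ is affine, then $\Phi_f$ is a constant minus $\beta F_n$, which is SDR by (4). Conversely, let $\Phi_f$ be SDR. Restriction to $X=S=tE$ shows that $f$ is semialgebraic, so it has a Puiseux expansion at $0$. The expansion of $tw(t)=-tf'(t)$ has no constant term. Hence $tw(t)$ tends to $0$ or to $\infty$ as $t\to0$.

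The second case contradicts (13) as $s\to0$. In the first case, letting $t\to0$ in (13) gives $w(s)\le\beta$ for all $s$. Thus $w$ is constant. □

For $f(t)=t^{-m}$ we have $\beta=0$, and (13) fails as $t\to\infty$, whatever $a$ is. So, for $n\ge5$, the pure power barrier is not SDR on any region $\lambda_1>a$. The linear term of the kernel (1) is what makes Lemma 4 possible.

**Theorem 3.** *Let $n\ge4$.*

*(i) The function $\sum_i\lambda_i^p=\mathrm{Tr}(X^{1/2}SX^{1/2})^{p/2}$, which is convex for $p<0$ and concave for $0<p<1$, is not SDR for any such $p$. In particular, $\mathrm{Tr}(X^{-1}S^{-1})$ is not SDR.*

*(ii) The partial fidelity $F_k$ is SDR if and only if $k=1$ or $k=n$.*

*Proof.* For (i), put $f(t)=t^p$ if $p<0$ and $f(t)=-t^p$ if $0<p<1$. Then $w(t)=|p|t^{p-1}$. Suppose that $\Phi_f$ is SDR. As in Theorem 2, Lemma 8 applies to every diagonal $V\succ0$, with $\mathcal W=\{w(V)\}$. Fix $v_1=1$ and $v_2=2$, so that $\Delta=|p|(1-2^p)\ne0$.

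If $p<0$, let $v_4\to\infty$ and $v_3=v_4^{-2}$. Then $Tv_4\to0$, which contradicts Lemma 8(ii). If $0<p<1$, let $v_4\to0$ and choose $v_3$ with $w_3=v_4$. Then $T'=O(v_4)$ and $T'w_4=O(v_4^p)$, which contradicts Lemma 8(iii).

For (ii), the cases $k=1$ and $k=n$ are given by (4). Let $2\le k\le n-1$, and suppose that the hypograph of $F_k$ is SDR. Let $W$ be the projection onto the coordinates of the $k$ smallest entries of $V$. By Lemma 1 and invariance, $\{W\}$ supports the hypograph along the orbit of $(V,V,W\bullet V)$. For $0<\delta<1/2$, take
$$
(v_1,v_2,v_3,v_4)=\begin{cases}(1,2,\delta,2),&k=2,\\ (1,\tfrac12,\delta,2),&k\ge3.\end{cases}
$$
Choose the other entries from $\{1,2\}$ so that exactly $k$ entries of $V$ are below $2$. Then $\Delta\ge1/2$, $w_4=0$ and $T\le2\delta$. This contradicts Lemma 8(ii) for small $\delta$. □

The $\lambda_i$ are the symplectic eigenvalues of $\mathrm{diag}(X,S)$. Consequently, for $n\ge4$ and $2\le k\le n-1$, the sum of the $k$ smallest symplectic eigenvalues of a positive definite matrix of order $2n$ is not SDR either.

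### 4.4 Large neighbourhoods

Condition (5) prescribes $K$ only on the surface $r=X\bullet S$. The set $K$ need not be an epigraph, and it need not be invariant. The next lemma shows that its supporting functions are nevertheless almost determined.

**Lemma 9.** *Let $n\ge4$ and let $K$ be a convex set satisfying (5). Let $V\succ0$ be diagonal with $v_2=1$, $v_4=2$ and $\Psi(V,V)=\tau$. Let $\mathcal W$ consist of the nonnegative diagonal matrices with entries*
$$w_i=m+2+mv_i^{-m-1}+\kappa v_i,\qquad |\kappa|\le m,$$
*that satisfy $w_4\le w_2$. Then $\mathcal W$ supports $K$ along the orbit of $z_0=(V,V,V\bullet V)$. Every $W\in\mathcal W$ has $0\le w_4\le w_2\le3m+2$.*

*Proof.* By (5), the orbit of $z_0$ lies in $K$. Each set $G^{-1}\cdot K$ is convex and satisfies (5), so it suffices to treat $G=E$.

Both partial gradients of $\Psi$ at $(V,V)$ equal $\frac12\psi'(V)$, which is nonzero. Hence there are pairs near $(V,V)$ with $\Psi>\tau$, and $z_0$ is not an interior point of $K$. So there is a nonzero affine function
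$$\ell(X,S,r)=P\bullet(X-V)+Q\bullet(S-V)-c\,(r-V\bullet V)$$
that is nonnegative on $K$.

The pair $(V,V)$ minimizes $\ell(X,S,X\bullet S)$ subject to $\Psi\le\tau$. The Lagrange conditions give
$$P=Q=W:=cV-\rho\,\psi'(V),\qquad \rho\ge0 .$$
Thus $\phi_W(H)=\ell(H\cdot z_0)\ge0$ for all invertible $H$. Taking $H$ diagonal shows that $W\succeq0$. Taking the transposition of coordinates $2$ and $4$ shows that $w_4\le w_2$.

If $\rho=0$, these inequalities give $0\le2c\le c$. Then $\ell=0$, a contradiction. So we may normalize $\rho=1$, and $W$ has the stated form with $\kappa=c-2(m+1)$. Here
$$w_2=2m+2+\kappa,\qquad w_4=m+2+m2^{-m-1}+2\kappa .$$
The inequalities $0\le w_4\le w_2$ give $|\kappa|\le m$, and hence $w_2\le3m+2$. □

**Theorem 4.** *If $n\ge5$ and $\tau\ge70m$, then the $\tau$-neighbourhood is not uniformly SDR in order $n$. For $n=4$, the same holds for all $\tau$ above a bound depending on $m$.*

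*Proof.* Suppose that an SDR set $K$ satisfies (5). First let $n\ge5$. For $0<t\le m/(m+1)$, take
$$v_1=(1+1/m)t,\qquad v_2=1,\qquad v_3=t,\qquad v_4=2,\qquad v_i=1\quad(i\ge5).$$
We have $\psi(1)=0$, $\psi(2)\le2m+1$, and $\psi(s)\le s^{-m}$ for $s\le1$. Since $(1+1/m)^m\ge2$, it follows that
$$\Psi(V,V)\le\tfrac32t^{-m}+2m+1. \tag{14}$$
The right side is less than $70m$ at $t=m/(m+1)$, while $\Psi(V,V)\to\infty$ as $t\to0$. Choose $t$ with $\Psi(V,V)=\tau$. Then (14) gives $t^{-m}>45m$.

By Lemmas 8(i) and 9, inequality (10) holds for some $W\in\mathcal W$. Its right side is at most $2(6m+4)=12m+8$. For the left side, use $|\kappa|\le m$ and $(1+1/m)^{m+1}<3$, which holds for $m\ge5$:
$$
\begin{aligned}
(v_1-v_3)(w_1-w_4)&=\frac tm\Big(mv_1^{-m-1}-m2^{-m-1}-\kappa(2-v_1)\Big)\\
&\ge\frac{t^{-m}}{3}-3>15m-3 .
\end{aligned}
$$
Since $15m-3>12m+8$ for $m\ge5$, this is a contradiction.

Now let $n=4$, and take $V=\mathrm{diag}(t,1,t^3,2)$. For all large $\tau$, the equation $\Psi(V,V)=\tau$ has a solution $t\in(0,1)$, and $t\to0$ as $\tau\to\infty$. Uniformly over $W\in\mathcal W$,
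$$\Delta=mt^{-m}+O(1),\qquad T=O(t^{2-m}),\qquad T+4\omega v_4=O(t^{-m-1}).$$
Thus $\Delta^2\sim m^2t^{-2m}$, whereas $T(T+4\omega v_4)=O(t^{1-2m})$. For small $t$, this contradicts Lemma 8(ii). □

## 5 Conclusion

For integers $m\ge5$ and $n\ge5$, the neighbourhoods defined by the kernel (1) are uniformly SDR when $\tau\le m$ and fail to be so when $\tau\ge70m$. The two bounds have the same order in $m$ and do not depend on $n$. The same obstruction shows that $\mathrm{Tr}(X^{-1}S^{-1})$ and the intermediate partial fidelities have no semidefinite representation for $n\ge4$.

Three questions remain open. The first is the range $m<\tau<70m$. The second is the order $n=3$, where the basic undecided function is $F_2$. The third concerns descriptions tailored to a single SDO problem. Theorem 4 does not exclude these, and it would be interesting to know how large they must be.
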